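# A Short Proof of Strong Convergence of a Viscosity Algorithm for Variational Inequality and Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugwunnadi, Okeke, Khan and Jolaoso stated that a viscosity algorithm in a Hadamard space converges strongly to a common solution of an equilibrium problem, finitely many variational inequalities and a demimetric fixed point problem. As printed, the statement is false, because two parameter sequences are left uncontrolled. We correct a misprint, add a control condition weaker than the bounds used tacitly in the original argument, and give a short proof from four basic facts about Hadamard spaces. The proof covers every contraction coefficient in $(0,1)$ and needs neither Maingé's lemma nor a division into cases. Examples show that the added condition cannot be deleted.

*Key words and phrases.* Viscosity iteration, variational inequality, equilibrium problem, demimetric mapping, Hadamard space.

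## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a Hadamard space $X$, and $F(T)$ is the fixed point set of a mapping $T$. We use the quasilinearization of Berg and Nikolaev [5],
$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big).$$
A mapping $T:C\to X$ is called

(a) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $d(Tx,q)\le d(x,q)$ for $x\in C$, $q\in F(T)$;

(b) *$k$-demimetric*, where $k<1$, if $F(T)\neq\emptyset$ and $\langle\overrightarrow{xq},\overrightarrow{xTx}\rangle\ge\frac{1-k}{2}d^2(x,Tx)$ for $x\in C$, $q\in F(T)$, that is,
$$d^2(Tx,q)\le d^2(x,q)+k\,d^2(x,Tx);\tag{1.1}$$

(c) *$\nu$-inverse strongly monotone*, where $\nu>0$, if for $x,y\in C$
$$d^2(x,y)-\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle\ge\nu\,\Psi_T(x,y),\tag{1.2}$$
with $\Psi_T(x,y)=d^2(x,y)+d^2(Tx,Ty)-2\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle$.

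The equilibrium problem for $f:C\times C\to\mathbb R$ was studied in this setting by Kumam and Chaipunya [10]. Its solution set and its resolvent of order $r>0$ are
$$EP(f,C)=\{z\in C: f(z,y)\ge0\ \text{for all }y\in C\},$$
$$J_r^f x=\{u\in C: f(u,y)+\tfrac1r\langle\overrightarrow{xu},\overrightarrow{uy}\rangle\ge0\ \text{for all }y\in C\}.$$
The usual assumptions, for all $x,y,z\in C$, are:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $f(x,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}f((1-t)x\oplus tz,y)\le f(x,y)$.

The variational inequality of Alizadeh, Dehghan and Moradlou [1] asks for $x\in C$ with $\langle\overrightarrow{Txx},\overrightarrow{xy}\rangle\ge0$ for all $y\in C$, that is,
$$d^2(Tx,x)+d^2(x,y)\le d^2(Tx,y)\quad\text{for all }y\in C.\tag{1.3}$$
Its solution set is $VI(C,T)$.

Ugwunnadi, Okeke, Khan and Jolaoso [16] combined these problems in algorithm (3.7) below. Their main theorem [16, Theorem 3.1] asserts strong convergence for arbitrary $r_n>0$ and $\beta_n\in(0,1)$. In that generality it is false (Example 5.1). Their argument tacitly uses
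$$\liminf_{n\to\infty} r_n>0,\qquad \liminf_{n\to\infty}\beta_n(1-\beta_n)>0.\tag{1.4}$$
It is preceded by eighteen quoted results, including the lemmas of Xu [19] and Maingé [11], and it splits into two cases. Two of its steps remain unjustified even under (1.4). Formula (3.6) of [16] applies a resolvent inequality to a mapping that is not the resolvent. Formula (3.15) of [16] bounds the upper limit of a sequence by that of a previously chosen subsequence.

In Hilbert spaces, Aoyama and Kohsaka [2] treated viscosity iterations for sequences of quasi-nonexpansive mappings. In CAT(0) spaces, Piątek [12] and Wangkeeree and Preechasilp [17] treated nonexpansive mappings. The closest short argument we know is that of Khatibzadeh and Mohebbi, who derived the following from a lemma of Saejung and Yotkaew [13].

**Theorem 1.1** ([8, Theorem 2.3]). *Let $\{V_n\}$ be a strongly quasi-nonexpansive and demiclosed sequence of self-mappings of $C$, in the sense of [8], with common fixed point set $F\neq\emptyset$. Let $u,x_1\in C$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequence $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)V_nx_n$ converges strongly to $P_Fu$.*

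The anchor $u$ is constant here, and neither standard way of replacing it by a contraction applies to (3.7). Suzuki's reduction [14] uses nonexpansiveness, whereas a demimetric mapping may be discontinuous. The Hilbert space argument passes to a weak limit in an inner product, and that step fails for quasilinearization (Example 5.2).

We therefore argue directly, without Theorem 1.1. Averaging over a block of indices shows that the distance from $x_n$ to the solution set tends to zero. The projection inequality then identifies the limit. This proves the theorem of [16] under a condition weaker than (1.4), with no further restriction on the space, the mappings or the contraction.

## 2. Preliminaries

A Hadamard space is a complete CAT(0) space. Its geodesics are unique, and $(1-t)x\oplus ty$ is the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. A bounded sequence $\{x_n\}$ *$\Delta$-converges* to $z$, written $x_n\rightharpoonup z$, if $z$ is the minimizer of $y\mapsto\limsup_j d(x_{n_j},y)$ for every subsequence $\{x_{n_j}\}$. Clearly $x_n\rightharpoonup z$ and $d(x_n,x_n')\to0$ imply $x_n'\rightharpoonup z$.

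Section 3 quotes only the following four facts.

**(F1)** ([3]) For $x,y,z\in X$ and $t\in[0,1]$,
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).$$

**(F2)** (Cauchy–Schwarz inequality [5]) For $a,b,c,e\in X$,
$$d^2(a,e)+d^2(b,c)\le d^2(a,c)+d^2(b,e)+2d(a,b)d(c,e).$$

**(F3)** ([3]) The nearest point projection $P_K$ onto a nonempty closed convex set $K$ is well defined and nonexpansive, and
$$d^2(x,P_Kx)+d^2(P_Kx,y)\le d^2(x,y)\quad\text{for }x\in X,\ y\in K.$$

**(F4)** ([9]) Every bounded sequence has a $\Delta$-convergent subsequence.

For positive weights $\omega_i$ with sum $1$, the point $\bigoplus_{i=1}^N\omega_iz_i$ is formed by successive two-point combinations, so it lies in $C$ when all $z_i$ do. By (F1) and the triangle inequality, $d(\cdot,y)$ is convex. Hence
$$d\Big(\bigoplus_{i=1}^N\omega_iz_i,\,y\Big)\le\sum_{i=1}^N\omega_i\,d(z_i,y).\tag{2.1}$$

The next two lemmas are well known, and we include their proofs. The first is an Opial-type inequality. The second uses Minty's argument (cf. [6]).

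**Lemma 2.1.** *If $x_n\rightharpoonup z$, then for every $y\in X$*
$$\liminf_{n\to\infty} d^2(x_n,y)\ge\liminf_{n\to\infty} d^2(x_n,z)+d^2(z,y).$$
*Moreover, $z$ belongs to every closed convex set $K$ that contains $x_n$ for all large $n$.*

*Proof.* Take a subsequence along which $d^2(x_n,y)$ tends to its lower limit $L$, and let $\rho$ be the upper limit of $d^2(x_n,z)$ along it. Comparing $z$ with $(1-t)z\oplus ty$ and using (F1) gives $\rho\le(1-t)\rho+tL-t(1-t)d^2(z,y)$. Subtract $\rho$, divide by $t$ and let $t\downarrow0$. For the last claim take $y=P_Kz$, for which $d(x_n,y)\le d(x_n,z)$ eventually. $\square$

**Lemma 2.2.** (i) *If $G:C\to C$ is quasi-nonexpansive, then $F(G)$ is closed and convex.*

(ii) *Under* (A1)–(A4), *$EP(f,C)=\{z\in C:f(y,z)\le0\text{ for all }y\in C\}$, and this set is closed and convex.*

*Proof.* (i) Closedness follows from $d(x,Gx)\le2d(x,q)$ for $q\in F(G)$. If $x\in[q,q']$ with $q,q'\in F(G)$, then $Gx$ is at least as close as $x$ to both $q$ and $q'$. Uniqueness of geodesics gives $Gx=x$.

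(ii) The inclusion $\subset$ follows from (A2). Let $z$ belong to the right-hand side, let $y\in C$, and put $y_t=(1-t)z\oplus ty$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,z)+tf(y_t,y)\le tf(y_t,y),$$
so $f(z,y)\ge0$ by (A4). The right-hand side is closed and convex by (A3). $\square$

## 3. Main Results

We first treat the variational inequality step. Part (i) of the following lemma goes back to [1].

**Lemma 3.1.** *Let $T:C\to X$ be $\nu$-inverse strongly monotone, let $\mu\in(0,1]$ with $\mu<2\nu$, and put $Gx=P_C((1-\mu)x\oplus\mu Tx)$.*

(i) *$G$ is nonexpansive and $F(G)=VI(C,T)$.*

(ii) *If $q\in F(G)$, $\{u_n\}\subset C$ is bounded and $d(u_n,q)-d(Gu_n,q)\to0$, then $d(u_n,Gu_n)\to0$.*

*Proof.* Write $x'=(1-\mu)x\oplus\mu Tx$. Applying (F1) in each variable, and then (1.2), gives
$$\begin{aligned}d^2(x',y')&\le d^2(x,y)-2\mu\big(d^2(x,y)-\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle\big)+\mu^2\Psi_T(x,y)\\&\le d^2(x,y)-\mu(2\nu-\mu)\Psi_T(x,y).\end{aligned}$$
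By (F2) for $(x,Tx,y,Ty)$ we have $\Psi_T(x,y)\ge(d(x,Tx)-d(y,Ty))^2$. By (F3) twice, and (F2) for $(x',Gx,y',Gy)$,
$$\begin{aligned}d^2(x',Gx)+d^2(y',Gy)+2d^2(Gx,Gy)&\le d^2(x',Gy)+d^2(y',Gx)\\&\le d^2(x',y')+d^2(Gx,Gy)+2d(x',Gx)d(y',Gy).\end{aligned}$$
With $\kappa=(2\nu-\mu)/\mu>0$, these estimates combine to
$$d^2(Gx,Gy)+\big(d(x',Gx)-d(y',Gy)\big)^2+\kappa\big(d(x',x)-d(y',y)\big)^2\le d^2(x,y).\tag{3.1}$$

(i) By (3.1), $G$ is nonexpansive. If $x$ satisfies (1.3), then for $y\in C$
$$d(x',y)\ge d(Tx,y)-d(Tx,x')\ge d(Tx,x)-d(Tx,x')=d(x',x),$$
so $Gx=x$. Conversely, if $Gx=x$, then (F3) and (F1) give, for $y\in C$,
$$\mu^2d^2(x,Tx)+d^2(x,y)\le d^2(x',y)\le(1-\mu)d^2(x,y)+\mu d^2(Tx,y)-\mu(1-\mu)d^2(x,Tx),$$
which reduces to (1.3).

(ii) By (3.1) with $x=u_n$ and $y=q$, both $d(u_n',u_n)$ and $d(u_n',Gu_n)$ tend to $d(q',q)$. Hence (F3) gives $d^2(u_n,Gu_n)\le d^2(u_n',u_n)-d^2(u_n',Gu_n)\to0$. $\square$

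The convergence argument does not depend on the particular mappings.

**Proposition 3.1.** *Let $F\subset C$ be nonempty, closed and convex, and let $h:C\to C$ be a contraction with coefficient $\theta\in(0,1)$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $x_n,v_n\in C$ satisfy $x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)v_n$ and*

(a) *$d(v_n,q)\le d(x_n,q)$ for all $n$ and all $q\in F$.*

*Then $\{x_n\}$ is bounded. Suppose also that*

(b) *$z\in F$ whenever $n_j\to\infty$, $v_{n_j}\rightharpoonup z$ and $d^2(x_{n_j},q)-d^2(v_{n_j},q)=O(\alpha_{n_j})$ for some $q\in F$.*

*Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_Fh(p)$.*

*Proof.* The contraction $P_Fh$ has a unique fixed point $p$. For large $R$, the closed convex set $B=\{x\in C:d(x,p)\le R\}$ contains $x_1$ and is mapped into itself by $h$. By (a) and induction it contains all $x_n$ and $v_n$. After rescaling the metric, all distances in $B$ are at most $1$.

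Let $q\in F\cap B$. By (F1) and (a),
$$d^2(x_{n+1},q)\le d^2(v_n,q)+\alpha_n\le d^2(x_n,q)+\alpha_n.\tag{3.2}$$
By (F2) for $(h(x_n),h(q),v_n,q)$ and the inequality $2ab\le a^2+b^2$,
$$d^2(h(x_n),q)-d^2(v_n,q)-d^2(h(x_n),v_n)\le\theta^2d^2(x_n,q)+d^2(q,h(q))-d^2(v_n,h(q)).$$
So (F1) also gives
$$d^2(x_{n+1},q)\le d^2(v_n,q)+\alpha_n\big[\theta^2d^2(x_n,q)+d^2(q,h(q))-d^2(v_n,h(q))+\alpha_n\big].\tag{3.3}$$

**Step 1: $d(x_n,F)\to0$.** It suffices to show that
$$\chi:=\sup_{\{m_j\}}\ \inf_{y\in F\cap B}\ \liminf_{j\to\infty}d^2(x_{m_j},y)$$
is zero, the supremum being over all index sequences $m_j\to\infty$.

Fix $s\in(0,1)$, and choose $\{m_j\}$ for which the infimum exceeds $\chi-s^2$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, for large $j$ there are $l_j<m_j$ with $l_j\to\infty$ and
$$s\le\sum_{l_j\le n<m_j}\alpha_n\le2s.$$
Apply the definition of $\chi$ to $\{l_j\}$. After passing to a subsequence, we obtain $q\in F\cap B$ with
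$$d^2(x_{l_j},q)<\chi+s^2\quad\text{and}\quad d^2(x_{m_j},q)>\chi-s^2.$$
Thus $d^2(x_n,q)$ drops by less than $2s^2$ across a block whose weights $\alpha_n$ sum to at least $s$. Hence some $n=n_j\in[l_j,m_j)$ satisfies
$$d^2(x_n,q)-d^2(x_{n+1},q)\le2s\alpha_n.\tag{3.4}$$

By (3.2) and (3.4), $0\le d^2(x_{n_j},q)-d^2(v_{n_j},q)\le3\alpha_{n_j}$. By (F4), (b) and Lemma 2.1, we may therefore assume that $v_{n_j}\rightharpoonup z\in F\cap B$. Iterate (3.2) from $l_j$ to $n_j$ for the point $q$, and from $n_j$ to $m_j$ for the point $z$. This gives
$$d^2(v_{n_j},q)\le d^2(x_{n_j},q)\le\chi+3s,\qquad\liminf_{j\to\infty}d^2(v_{n_j},z)\ge\chi-3s.\tag{3.5}$$
By Lemma 2.1,
$$\liminf_{j\to\infty}d^2(v_{n_j},y)\ge\chi-3s+d^2(z,y)\quad\text{for all }y\in X.\tag{3.6}$$
Taking $y=q$ gives $d^2(z,q)\le6s$. By (3.4) and (a), the bracket in (3.3) is at least $-2s$ at $n=n_j$. Estimating it by (3.5), and by (3.6) with $y=h(q)$, we find
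$$(1-\theta^2)\chi\le8s+d^2(q,h(q))-d^2(z,h(q))\le8s+2\sqrt{6s}.$$
Since $s$ was arbitrary, $\chi=0$.

**Step 2: $x_n\to p$.** By Step 1 and (a), $d(v_n,P_Fv_n)\to0$. So (F3), with $K=F$, $x=h(p)$ and $y=P_Fv_n$, gives
$$d^2(p,h(p))+d^2(v_n,p)\le d^2(v_n,h(p))+o(1).$$
Put $a_n=d^2(x_n,p)$ and $c=1-\theta^2$. Then (3.3) with $q=p$, together with (a), yields $a_{n+1}\le(1-c\alpha_n)a_n+o(\alpha_n)$. For each $\varepsilon>0$ we thus have $a_{n+1}-\varepsilon\le(1-c\alpha_n)(a_n-\varepsilon)$ for all large $n$. As $\sum\alpha_n=\infty$, it follows that $\limsup a_n\le\varepsilon$. $\square$

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a Hadamard space $X$. Assume that:*

- *$f:C\times C\to\mathbb R$ satisfies* (A1)–(A4), *and $J_r^fx\neq\emptyset$ for all $x\in C$, $r>0$;*
- *for $i=1,\dots,N$, the mapping $T_i:C\to X$ is $\nu_i$-inverse strongly monotone, $\mu_i\in(0,1]$, $\mu_i<2\nu_i$ and $\omega_i>0$, with $\sum_i\omega_i=1$;*
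- *$S:C\to C$ is $k$-demimetric, $\lambda\in(0,1)$, $k\le\lambda$, and $S_\lambda x=\lambda x\oplus(1-\lambda)Sx$ is $\Delta$-demiclosed, that is, $z_n\rightharpoonup z$ and $d(z_n,S_\lambda z_n)\to0$ imply $S_\lambda z=z$;*
- *$h:C\to C$ is a contraction with coefficient $\theta\in(0,1)$;*
- *$\Upsilon:=F(S)\cap EP(f,C)\cap\bigcap_{i=1}^NVI(C,T_i)\ne\emptyset$.*

*Given $x_1\in C$, let*
$$\begin{cases}u_n\in J^f_{r_n}x_n,\\ y_n=\bigoplus_{i=1}^N\omega_iP_C\big((1-\mu_i)u_n\oplus\mu_iT_iu_n\big),\\ x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)\big[\beta_ny_n\oplus(1-\beta_n)S_\lambda y_n\big],\end{cases}\tag{3.7}$$
*where $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ satisfy*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\alpha_n/r_n^2\to0$ and $\alpha_n/\gamma_n\to0$, where $\gamma_n=(1-\beta_n)(\beta_n+\lambda-k)$.*

*Then $\{x_n\}$ converges strongly to the unique $p\in\Upsilon$ with $p=P_\Upsilon h(p)$. In particular, this holds under* (i) *and* (1.4).

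*Proof.* Let $G_i$ be the mapping of Lemma 3.1 for $T_i$ and $\mu_i$, and put $v_n=\beta_ny_n\oplus(1-\beta_n)S_\lambda y_n$. We apply Proposition 3.1 with $F=\Upsilon$.

By (F1) and (1.1), for $y\in C$, $q\in F(S)$ and $t\in[0,1]$,
$$d^2((1-t)y\oplus tSy,q)\le d^2(y,q)-t(1-t-k)d^2(y,Sy).$$
Clearly $F(S_\lambda)=F(S)$, and the choice $t=1-\lambda$ shows that $S_\lambda$ is quasi-nonexpansive. So $\Upsilon$ is closed and convex by Lemmas 2.2 and 3.1. For $t=(1-\beta_n)(1-\lambda)$ we have $t(1-t-k)\ge(1-\lambda)^2\gamma_n$, and hence
$$d^2(v_n,q)+\gamma_nd^2(y_n,S_\lambda y_n)\le d^2(y_n,q),\qquad q\in\Upsilon.\tag{3.8}$$
The definition of the resolvent reads
$$d^2(u_n,y)+d^2(x_n,u_n)\le d^2(x_n,y)+2r_nf(u_n,y),\qquad y\in C.\tag{3.9}$$
For $q\in\Upsilon$ we have $f(u_n,q)\le0$. So (3.8), (2.1), Lemma 3.1 and (3.9) give
$$d(v_n,q)\le d(y_n,q)\le\sum_{i=1}^N\omega_id(G_iu_n,q)\le d(u_n,q)\le d(x_n,q).\tag{3.10}$$
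This proves (a), and all these sequences are bounded.

To prove (b), let $n$ run through a sequence of indices tending to infinity along which $v_n\rightharpoonup z$ and $d^2(x_n,q)-d^2(v_n,q)=O(\alpha_n)$, where $q\in\Upsilon$. No step of (3.10) loses more than the whole chain. Hence (3.8)–(3.10) give
$$d^2(x_n,u_n)=O(\alpha_n),\qquad \gamma_nd^2(y_n,S_\lambda y_n)=O(\alpha_n),\qquad d(u_n,q)-d(G_iu_n,q)\to0$$
for each $i$. By (ii), $d(v_n,y_n)\le d(y_n,S_\lambda y_n)\to0$. By Lemma 3.1, $d(u_n,G_iu_n)\to0$, and then $d(y_n,u_n)\to0$ by (2.1). Thus $y_n\rightharpoonup z$ and $u_n\rightharpoonup z$, and $z\in C$ by Lemma 2.1.

Demiclosedness gives $z\in F(S)$. Since $d(u_n,G_iz)\le d(u_n,z)+o(1)$, Lemma 2.1 gives $G_iz=z$, so $z\in VI(C,T_i)$. Finally, for $y\in C$, (A2), (3.9) and (ii) give
$$f(y,u_n)\le\frac{d^2(x_n,y)-d^2(u_n,y)}{2r_n}=O\Big(\frac{\sqrt{\alpha_n}}{r_n}\Big)\to0.$$
For each $\varepsilon>0$, the closed convex set $\{w\in C:f(y,w)\le\varepsilon\}$ therefore eventually contains $u_n$, and so contains $z$. By Lemma 2.2, $z\in EP(f,C)$. This proves (b). $\square$

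*Remark* 3.1. Condition (ii) is the only substantive addition to [16, Theorem 3.1]. The other differences are as follows.

- Our $\nu_i$ and $\omega_i$ are called $\alpha_i$ and $\beta_i$ there.
- The bound printed there as $\mu_i<2\beta_i$ is a misprint for $\mu_i<2\alpha_i$, the bound in Lemma 3.1 and Theorems 3.2 and 4.1 of [16].
- We take $x_1\in C$ so that $h(x_1)$ is defined. If $x_1\in X$ and the first step is defined with $h(x_1)\in C$, then $x_2\in C$ and the theorem applies from $n=2$.
- Upper semicontinuity of $f$ is not needed.

The same proof gives the corrected form of [16, Theorem 3.2].

**Theorem 3.2.** *In Theorem 3.1, replace $f$ by bifunctions $f_1,\dots,f_m$ with the same properties, and $EP(f,C)$ by $\bigcap_lEP(f_l,C)$. Let $u_n=u_n^m$, where $u_n^0=x_n$ and $u_n^l\in J_{r_n}^{f_l}u_n^{l-1}$. Under the remaining hypotheses, including* (i) *and* (ii), *the conclusion still holds.*

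*Proof.* Inequality (3.9) holds for each pair $(u_n^{l-1},u_n^l)$, so the last step of (3.10) becomes $m$ steps. In the verification of (b) we get $d^2(u_n^{l-1},u_n^l)=O(\alpha_n)$ for each $l$. Hence $u_n^l\rightharpoonup z$, and the final argument gives $z\in EP(f_l,C)$. $\square$

## 4. Application to Minimization Problems

Let $g:C\to\mathbb R$ be convex and lower semicontinuous, $x\in C$ and $r>0$. The function $g+\frac1{2r}d^2(x,\cdot)$ has a unique minimizer on $C$ (see [3]), denoted by $\operatorname{prox}_r^gx$.

**Theorem 4.1.** *Let $g_1,\dots,g_m:C\to\mathbb R$ be convex and lower semicontinuous. Let $S$, $T_i$, $h$ and the parameters be as in Theorem 3.1, including* (i) *and* (ii). *Suppose that*
$$\Omega:=F(S)\cap\bigcap_{l=1}^m\operatorname*{arg\,min}_Cg_l\cap\bigcap_{i=1}^NVI(C,T_i)\neq\emptyset.$$
*Then the sequence generated by* (3.7) *with $u_n=\operatorname{prox}_{r_n}^{g_m}\cdots\operatorname{prox}_{r_n}^{g_1}x_n$ converges strongly to the unique $p$ with $p=P_\Omega h(p)$.*

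*Proof.* The bifunction $f_l(x,y)=g_l(y)-g_l(x)$ satisfies (A1)–(A4), and $EP(f_l,C)=\operatorname{arg\,min}_Cg_l$. Compare $u=\operatorname{prox}_r^{g_l}x$ with $(1-t)u\oplus ty$, use (F1), and let $t\downarrow0$. This gives
$$d^2(u,y)+d^2(x,u)\le d^2(x,y)+2rf_l(u,y),\qquad y\in C,$$
that is, $u\in J_r^{f_l}x$. Now apply Theorem 3.2. $\square$

## 5. Examples

*Example* 5.1. Condition (ii) cannot be deleted. Let $X=C=\mathbb R$, $N=2$, $T_1=T_2=I$, $\nu_i=1$, $\omega_i=\mu_i=\lambda=\frac12$, $h\equiv1$ and $x_1=1$. Put $\varepsilon_n=10^{-n}$, and consider the following data.

| | $f(x,y)$ | $Sx$ | $k$ | $r_n$ | $\beta_n$ | resulting $v_n$ |
|---|---|---|---|---|---|---|
| I | $x(y-x)$ | $x$ | $0$ | $\varepsilon_n$ | $1/2$ | $x_n/(1+\varepsilon_n)$ |
| II | $0$ | $0$ | $0$ | $1$ | $1-\varepsilon_n$ | $(1-\varepsilon_n/2)x_n$ |
| III | $0$ | $-3x$ | $1/2$ | $1$ | $\varepsilon_n$ | $-(1-2\varepsilon_n)x_n$ |

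In I and II take $\alpha_n=1/(n+1)$. In III, which adapts an example of Suzuki [15], take $\alpha_n=\varepsilon_n$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Each choice satisfies all hypotheses printed in [16, Theorem 3.1], with $\Upsilon=\{0\}$. In each, $|x_n|\le1$ and $v_n\le x_{n+1}\le v_n+2\alpha_n$.

In I and II we get $x_{n+1}\ge x_n-\varepsilon_n$, so $x_n\ge8/9$ for all $n$. In III we get $x_{n+2}\ge x_n-4\varepsilon_n-2\varepsilon_{n+1}$ for odd $n$, so $x_n\ge5/9$ for all odd $n$. Thus $x_n\not\to0$. Some control is therefore needed on each of $r_n$, $1-\beta_n$ and $\beta_n+\lambda-k$.

*Example* 5.2. In a Hilbert space, $p=P_Fw$ and $x_n\rightharpoonup z\in F$ imply $\limsup\langle\overrightarrow{wp},\overrightarrow{x_np}\rangle\le0$. This implication fails in Hadamard spaces, and Step 1 of Proposition 3.1 takes its place.

Glue the Euclidean half-planes $\{(a,b)_i:a\ge0\}$, $i=0,1,2,\dots$, along their boundary lines. The result is the product of a complete tree and $\mathbb R$, hence a Hadamard space. Let
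$$z=(0,0)_0,\quad p=(1,1)_0,\quad w=(0,2)_0,\quad F=[z,p],\quad x_n=(1,0)_n\quad(n\ge1).$$
Then $p=P_Fw$. Also $x_n\rightharpoonup z$, because $d^2(x_n,(a,b)_i)=(1+a)^2+b^2$ for $n\ne i$. However, $\langle\overrightarrow{wp},\overrightarrow{x_np}\rangle=\frac12(2+5-5)=1$ for every $n$.

## 6. Conclusion

Under conditions (i) and (ii), strong convergence of the algorithm of [16] rests on two observations. No inner step increases the distance to a solution, and along indices where such a distance is almost preserved, every $\Delta$-limit is a solution. Proposition 3.1 turns these into strong convergence for every contraction. Example 5.1 shows that a condition such as (ii) is needed, but we do not claim that its rates are optimal.

The individual devices have precedents. The use of the chain (3.10) is the composition argument of Bruck and Reich [7]; see [18] for Hadamard spaces. Conditions (a) and (b) are modelled on [2, 8]. The number $\chi$ is a sequential variant of the Hausdorff measure of noncompactness, and blocks of fixed total step size are familiar from stochastic approximation [4]. The end of Step 2 is the elementary case of Xu's lemma [19].
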